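# The Limits of State Reduction for Pricing and Empty Container Repositioning in Two-Depot Shipping Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the voyage between two ports takes $L$ periods, the dynamic program for pricing and empty container repositioning has $2L+1$ state variables. Lu, Lee and Lee approximate it with three. We determine how well any such reduction can perform for large $L$. We consider long-run average profit with stationary data, bounded independent noise, an interior static optimum and a freely chosen fleet size, and we measure loss relative to the static profit. A *reduced policy* acts on a discrete state that it updates from observed demands. Among reduced policies whose state has entropy $o(L)$, the least limiting loss equals the value of a convex problem that does not involve $L$. Two integer state variables suffice to approach it. For linear demand, atomless noise and sufficiently wide price ranges, this value strictly exceeds the optimal loss, so a near-optimal reduced policy needs $2^{\Omega(L)}$ states. If the ports share a holding rate $h$ and a leasing rate $b$, the worst-case limiting ratio of the two losses is exactly $1+\max\{b/h,h/b\}$.

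**Key words:** Empty container repositioning; dynamic pricing; approximate dynamic programming; memory lower bounds; long lead times.

## 1 Introduction

A container that leaves on an intercontinental service stays at sea for weeks. The loads of the vessels now under way determine how many containers each port will have later, and hence how much cargo the liner should try to attract. An exact dynamic program (DP) therefore needs a state variable for every vessel, and it soon becomes too large to solve.

Lu, Lee and Lee (2020), henceforth LLL, replace the loads at sea by constants. Their approximate DP keeps only an inventory position and the two current demands. They report small optimality gaps for transit times of two and three periods, and leave longer transit times open because their upper bound cannot be computed there. One could try other constants, other summary statistics, or a number of statistics that grows with the transit time $L$. In several inventory models, very simple summaries become optimal as the lead time grows. We ask whether the same happens here.

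We study a stationary, long-run average version of the model, in which every policy may choose its fleet size. The *loss* of a policy is its shortfall from the profit of the static problem. We consider all policies that act on a discrete state and update it from the observed demands. The *memory* of such a policy is the entropy of its state, which is at most the logarithm of the number of states. Under the assumptions of Section 3, we obtain three results.

1. **The exact limit.** The least limiting loss attainable with memory $o(L)$ is the value $\Lambda$ of a convex problem. It is approached by giving both ports a quota per sailing and letting each track its own cumulative excess over the quota (Theorem 1).
2. **A gap that does not close.** For linear demand, atomless noise and sufficiently wide price ranges, the optimal loss stays a constant below $\Lambda$. This holds for all positive cost rates, with or without trade imbalance. Closing the gap takes $2^{\Omega(L)}$ states (Theorem 2).
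3. **The sharp worst case.** With common holding and leasing rates $h$ and $b$, the limiting ratio of $\Lambda$ to the optimal loss is at most $1+\max\{b/h,h/b\}$, and this factor cannot be lowered. In our examples the service is profitable, yet for large $L$ every such policy with memory $o(L)$ loses money. This remains true if it has free records of all completed voyages (Theorems 3 and 4).

Section 2 discusses related work and Section 3 sets up the model. Section 4 identifies the limit of state reduction, Section 5 treats the worst case, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

Song (2007) and Ng et al. (2012) characterize optimal repositioning between two ports when demand is exogenous and transit is short. LLL add pricing and multi-period transit times. Their approximation adapts an idea of Federgruen and Heching (1999), and its quality is assessed numerically. We use their dynamics and costs, and bound the performance of a class that contains every finite-precision implementation of their approximation.

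The closest theory concerns inventory systems with long lead times. Constant orders are asymptotically optimal under lost sales (Goldberg et al., 2016), with an exponentially small gap (Xin and Goldberg, 2016). Chen et al. (2024) prove asymptotic optimality of constant orders combined with dynamic pricing. Bai et al. (2023) treat broad classes of decision processes with one immediate and one delayed control. Our use of conditional expectations and Jensen's inequality comes from this literature, and Lemma 2 is the counterpart of its lower bounds. The conclusion differs because one decision plays two roles in a shipping loop. A load is the immediate control of its origin and the delayed supply of its destination, so it cannot both respond to demand and stay constant.

Memory has also been studied as a resource in load balancing (Gamarnik et al., 2020), linear-quadratic control (Fox and Tishby, 2016) and supply chain forecasting (Talwai et al., 2026). Kutay et al. (2026) use Fano's inequality to bound the optimality gap of finite-state controllers in partially observed problems. Our information estimate is a version of the standard argument for the index problem in one-way communication (see Kremer et al., 1999, for that problem). We are not aware of an earlier memory lower bound for the two-depot model.

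## 3 The Model

Throughout, $\{i,j\}=\{1,2\}$. In period $t$ the liner first sets prices, or equivalently expected demands $\lambda_t^i$ in compact intervals $\mathcal A_i$. Demands $d_t^i=\lambda_t^i+\epsilon_t^i\ge0$ are then realized, and the vessels that left in period $t-L$ arrive. Finally, the liner loads $u_t^i\ge0$ empty containers. The load leaving port $i$ is $z_t^i=d_t^i+u_t^i$, and the inventory left there is

$$I_t^i=I_{t-1}^i+z_{t-L}^j-z_t^i. \tag{1}$$

Negative inventory represents leased containers. The profit in period $t$ is

$$\sum_i\big[R_i(\lambda_t^i)-cu_t^i-G_i(I_t^i)\big],\qquad G_i(x)=h_ix^++b_ix^-.$$

Here $R_i$ is expected revenue net of laden handling costs, and $c,h_i,b_i>0$. Let $g=\max\{h_1,h_2,b_1,b_2\}$. The following assumptions hold throughout.

**Assumption 1.** *The noises are independent across ports and periods and identically distributed over time at each port. They have mean zero and satisfy $|\epsilon_t^i|\le\sigma$.*

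**Assumption 2.** *Each $R_i$ is concave and differentiable. The static problem*

$$\bar\Pi=\max_{\lambda_i\in\mathcal A_i}\ R_1(\lambda_1)+R_2(\lambda_2)-c|\lambda_1-\lambda_2|$$

*has a maximizer $(\bar\lambda_1,\bar\lambda_2)$ in the interior of $\mathcal A_1\times\mathcal A_2$.*

An *instance* consists of all these data except $L$. A policy is nonanticipative and may use a random seed $\omega$ independent of the noise. It also chooses deterministic initial inventories and nonnegative initial loads at sea, and thus the fleet size $N$. Our lower bounds therefore hold for every fleet size.

Let $P_T$ be the expected profit of a policy over $T$ periods, and define

$$\mathrm{Loss}=\bar\Pi-\limsup_{T\to\infty}P_T/T.$$

We write $\mathrm{OPT}_L$ for the infimum of the loss over all policies.

**Definition 1.** A *reduced policy* has a state $m_t$ in a countable set, with $m_0$ determined by $\omega$, and acts by

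$$\boldsymbol\lambda_t=f_t(m_{t-1},\omega),\qquad(\mathbf u_t,m_t)=F_t(m_{t-1},\mathbf d_t,\omega).$$

Its *memory* is $B=\sup_tH(m_t)$, where $H$ is entropy in nats.

The maps $f_t$ and $F_t$ are arbitrary measurable functions and may depend on $L$. A policy with at most $S$ states has $B\le\log S$. The policy of LLL has this form, with $m_t$ the inventory position, once that position is stored to finite precision. Some limit on precision is necessary for any lower bound, because one real number can encode all the loads at sea.

It is useful to write the loss as a sum of nonnegative terms. Let $\pi_i=R_i'(\bar\lambda_i)$. Static optimality gives $\pi_1=-\pi_2$, $|\pi_i|\le c$ and $\pi_1(\bar\lambda_1-\bar\lambda_2)=c|\bar\lambda_1-\bar\lambda_2|$. Define

$$c_i=c+\pi_i\ge0,\qquad\psi_i(\lambda)=R_i(\bar\lambda_i)+\pi_i(\lambda-\bar\lambda_i)-R_i(\lambda)\ge0,$$

$$\ell_t=\sum_i\big[\psi_i(\lambda_t^i)+c_iu_t^i+G_i(I_t^i)\big].$$

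Note that $c_1+c_2=2c>0$.

**Lemma 1.** *(i) Every policy satisfies $\liminf_TT^{-1}\sum_{t\le T}\mathbb E\ell_t\le\mathrm{Loss}$. (ii) If $\mathbb E\ell_t$ is always finite and is constant for $t>L$, the loss equals that constant.*

## 4 The Limit of State Reduction

### 4.1 Quota Plans

Extend the noise sequences to all $t\in\mathbb Z$. A *quota plan* $W$ consists of a number $q$ and, for each port, integrable sequences $(W_t^i,\lambda_t^i,u_t^i)$ such that

$$W_t^i=W_{t-1}^i+\lambda_t^i+\epsilon_t^i+u_t^i-q,\qquad\lambda_t^i\in\mathcal A_i,\quad u_t^i\ge0. \tag{2}$$

We require $(W_t^i,u_t^i)$ to be a fixed function of $(\epsilon_t^i,\epsilon_{t-1}^i,\dots)$, and $\lambda_t^i$ to be a fixed function of $(\epsilon_{t-1}^i,\epsilon_{t-2}^i,\dots)$. Thus $W^i$ is the cumulative excess of port $i$'s loads over the quota $q$. It is stationary and depends only on that port's noise.

For an integrable random variable $X$, let

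$$\Gamma_i(X)=\min_a\mathbb EG_i(a+X)$$

be its newsvendor cost. This functional is convex, subadditive and $g$-Lipschitz in $L^1$. Adding an independent variable to $X$ cannot decrease it. Define

$$C(W)=\sum_i\Big\{\mathbb E\big[\psi_i(\lambda_0^i)+c_iu_0^i\big]+\Gamma_i(W_0^j-W_0^i)\Big\},\qquad\Lambda=\inf_WC(W).$$

This is a convex problem in which $L$ does not appear. It is feasible, since a large enough quota can be met exactly by adding empties.

**Theorem 1.** *Fix an instance and $\delta>0$.*

*(i) There are $\rho>0$ and $L_0$ such that, for $L\ge L_0$, every reduced policy with memory at most $\rho L$ has loss at least $\Lambda-\delta$.*

*(ii) For all large $L$, there is a randomized reduced policy with loss at most $\Lambda+\delta$. Its state is a pair of integers, and its memory is bounded independently of $L$.*

So for long transit times, nothing is gained between bounded memory and memory $o(L)$. No choice of fixed flows in the approximation of LLL, and no further statistics of total entropy $o(L)$, can improve on quota plans in the limit.

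The reason is that a small state says almost nothing about a typical vessel at sea. The decisions at a port are then nearly independent of the demand shocks that are about to reach it. Convexity turns this independence into a quota plan that is at least as good.

### 4.2 The Gap to the Optimal Policy

Let $C_0(W)$ be obtained from $C(W)$ by replacing $\Gamma_i(W_0^j-W_0^i)$ with $\Gamma_i(-W_0^i)$. This is the cost the plan would have if each port received a constant inflow. We have $C_0\le C$.

**Lemma 2.** $\liminf_{L\to\infty}\mathrm{OPT}_L\ge\inf_WC_0(W)$.

Under a quota plan, a fluctuation is paid for twice: at its origin, and again when it reaches the other port. The cost $C_0$ charges only the first payment. A liner that remembers the loads at sea can avoid part of the second, as the next theorem shows.

**Theorem 2.** *Suppose demand is linear, so that $\psi_i(\lambda)=\kappa_i(\lambda-\bar\lambda_i)^2$ with $\kappa_i>0$, and both noise laws are atomless. There are $w<\infty$ and $\delta>0$, depending only on $(\kappa_i,c_i,h_i,b_i)_{i=1,2}$, $\bar\lambda_1-\bar\lambda_2$ and the noise laws, with the following property. If $\mathcal A_i\supseteq[\bar\lambda_i-w,\bar\lambda_i+w]$ for both ports, then*

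$$\limsup_{L\to\infty}\mathrm{OPT}_L\le\Lambda-3\delta.$$

*Consequently, for some $\rho>0$ and all large $L$, every reduced policy with loss at most $\mathrm{OPT}_L+\delta$ has memory above $\rho L$, and hence more than $e^{\rho L}$ states.*

The width $w$ does not change when both static demands increase by the same amount. The condition on $\mathcal A_i$ is therefore compatible with nonnegative demand in every sufficiently large market.

Under these conditions, suppose each state variable takes polynomially many values in $L$. Then a near-optimal reduced policy needs $\Omega(L/\log L)$ variables, compared with $2L+1$ in the exact DP.

The better policy in the proof *relays* fluctuations. When an unusual load is about to arrive, the port adjusts its price so that a similar load departs. The adjustment is repeated with decreasing weight on later voyages. This is a damped, price-based form of the match-back rule described by Lam et al. (2007). Mixing a small amount of relaying into a quota plan saves inventory cost to first order, while the additional price variation costs revenue only to second order.

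## 5 The Worst-Case Loss

### 5.1 Policies with Records

A reduced policy sees demands but not arrivals, whereas a real liner also knows what has been discharged. We now allow this. Let $\mathcal F_t$ be generated by $\omega$ and the noises of periods $1,\dots,t$.

A reduced policy *with records* is defined as in Definition 1, except that $f_t$ may also depend on $\mathcal F_{t-L-1}$ and $F_t$ on $\mathcal F_{t-L}$. Everything about completed voyages is thus known exactly and is not counted as memory. A policy with integer loads could, for example, keep both yard inventories in its state. This definition relies on the order of events in Section 3, where prices are posted before the current vessels arrive.

**Theorem 3.** *Suppose $c_i\ge h_i+b_j$ for both ports. Every reduced policy with records and memory $B$ satisfies*

$$\mathrm{Loss}\ge\sum_i\Gamma_i(\epsilon_0^j-\epsilon_0^i)-K_0\sqrt{\frac{B+\log(2L)}{L}},$$

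*where $K_0$ depends only on $\sigma$ and the holding and leasing rates.*

For identical ports the condition reads $c\ge h+b$.

### 5.2 The Sharp Factor

**Theorem 4.** *Fix $h,b>0$ and let $\theta=\max\{b/h,h/b\}$. Consider instances with $h_1=h_2=h$ and $b_1=b_2=b$.*

*(i) Every such instance satisfies $\Lambda\le(1+\theta)\liminf_{L\to\infty}\mathrm{OPT}_L$.*

*(ii) For each $\delta\in(0,1)$, there are $\rho>0$ and such an instance, with identical ports, linear demand and atomless noise, for which the following holds for all large $L$. Some reduced policy with $2^{O(L)}$ states earns positive average profit. Every reduced policy with records and memory at most $\rho L$ earns negative average profit and has loss at least $(1+\theta-\delta)\mathrm{OPT}_L$.*

Together with Theorem 1, this shows that $1+\theta$ is the best limiting guarantee on loss that sublinear memory can provide. For profit, sublinear memory cannot guarantee any positive fraction of the optimum.

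The examples use rare, one-sided demand shocks, but the effect is also substantial for uniform noise. Take identical ports with $c\ge h+b$, linear demand and $\alpha=h/(h+b)\le1/2$. Let the common slope $\kappa$ tend to zero and the price ranges widen. By Theorem 3 and the remark at the end of Appendix B, the limiting ratio of losses is then at least

$$\frac{\Gamma(\epsilon_0^2-\epsilon_0^1)}{\Gamma(-\epsilon_0^1)}=\frac{2\big(1-\tfrac23\sqrt{2\alpha}\big)}{1-\alpha}.$$

This is about $1.79$ for the rates $h=0.01$ and $b=0.6$ that appear in the experiments of LLL.

## 6 Concluding Remarks

For long transit times, quota plans exhaust what a reduced policy with sublinear memory can achieve. Under the conditions of Theorem 2 they leave a positive gap, and with common cost rates Theorem 4 gives its worst-case size.

The results have limits. They concern stationary data and average profit, whereas LLL allow time-varying data and discounting over a finite horizon. The constants in Theorems 1 and 2 are not explicit, so these theorems do not conflict with the small gaps reported for $L=2$ and $L=3$. The bounds concern stored information rather than running time, and they do not apply to a policy that can look up the loads at sea without charge. Finally, we do not know whether the gap in Theorem 2 persists for every narrow price range.

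# Appendices

## A Technical Lemmas

We write $\mathrm{MI}$ for mutual information and use three standard facts (Cover and Thomas, 2006).

- **Chain rule.** For discrete $m$, $\sum_k\mathrm{MI}(V_k;m\mid\mathcal G,V_1,\dots,V_{k-1})\le H(m)$. If the $V_k$ and $\mathcal G$ are independent, then also $\sum_k\mathrm{MI}(V_k;m\mid\mathcal G)\le H(m)$.
- **Pinsker's inequality.** The law of $(V,V')$ is within total variation $\sqrt{\mathrm{MI}(V;V')/2}$ of the product of its marginals.
- **Entropy bound.** An integer variable $X$ has $H(X)\le\log(1+\mathbb E|X|)+O(1)$.

We also use the theorem of Komlós (1967). Every sequence bounded in $L^1$ has a subsequence such that the Cesàro means of each further subsequence converge almost surely to an integrable limit.

**Lemma A.1.** *Suppose a nonanticipative rule generates feasible decisions and variables $D_t^i$ such that $(\mathbf D_t,\boldsymbol\lambda_{t+1},\mathbf u_{t+1})_{t\ge0}$ is stationary and integrable. Suppose also that $\mathbf D_0$ depends only on the seed and that $z_t^i=q+D_t^i-D_{t-1}^i$. With a suitable initial state, and extra empties in period 1 determined by $\mathbf D_0$, its loss is*

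$$\sum_i\Big\{\mathbb E\big[\psi_i(\lambda_1^i)+c_iu_1^i\big]+\Gamma_i(D_0^j-D_L^i)\Big\}.$$

*Proof.* Let $a_i$ attain the minimum in $\Gamma_i(D_0^j-D_L^i)$. Start with $I_0^i=a_i$ and load $q$ on every vessel. In period 1, add $D_0^i-\min\{D_0^1,D_0^2\}$ empties at port $i$. The cumulative load sent from port $i$ through period $t\ge1$ is then $qt+D_t^i-\min\{D_0^1,D_0^2\}$. By (1), $I_t^i=a_i+D_{t-L}^j-D_t^i$ for $t>L$. Now apply Lemma 1(ii). $\square$

Whenever a rule refers to noise before period 1, that noise is simulated from the seed.

**Lemma A.2 (Relaying).** *Let $U_t^i$ have mean zero and satisfy $|U_t^i|\le K$. Put $i(n)=i$ for even $n$ and $i(n)=j$ for odd $n$. For an integer $M\ge1$, define*

$$S_t^i=\sum_{n=1}^M\Big(1-\frac{n-1}{M}\Big)U_{t-nL}^{i(n)},\qquad Z_t^i=S_t^i-S_{t-1}^i.$$

*Then $Z_t^i$ has mean zero, depends only on values of $U$ up to time $t-L$, and satisfies $|Z_t^i|\le(M+1)K$. Moreover,*

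$$(U+S)_{t-L}^j-(U+S)_t^i=-U_t^i+\bar U_t^i,\qquad\bar U_t^i=\frac1M\sum_{n=2}^{M+1}U_{t-nL}^{i(n)}. \tag{3}$$

*Proof.* The weights in $S_t^i$ sum to $(M+1)/2$, which gives the bound on $Z_t^i$. Its other two properties are immediate. On the left of (3), the coefficient of $U_{t-nL}^{i(n)}$ is $-1$ for $n=0$ and $0$ for $n=1$. For $2\le n\le M+1$ it is $(1-\frac{n-2}{M})-(1-\frac{n-1}{M})=\frac1M$. $\square$

## B Proofs of Main Results

**Proof of Lemma 1.** Let $x_t=I_t^1+\sum_{s=t-L+1}^tz_s^2$ be the inventory position of port 1. Then $x_t-x_{t-1}=z_t^2-z_t^1$. Since loads are nonnegative, $I_t^1\le x_t\le N-I_t^2$. Static optimality gives $\bar\Pi=\sum_i[R_i(\bar\lambda_i)-\pi_i\bar\lambda_i]$. Hence, whenever $P_T$ is finite,

$$P_T=T\bar\Pi+\pi_1(x_0-\mathbb Ex_T)-\sum_{t\le T}\mathbb E\ell_t. \tag{4}$$

In part (ii), $\mathbb E|I_t^i|$ is bounded, so the claim follows from (4).

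For part (i), we may assume that the loss is finite. Take $T\to\infty$ with $P_T/T\to\bar\Pi-\mathrm{Loss}$. Profit in period $t$ is at most a constant minus $\sum_iG_i(I_t^i)$, so $\sum_{t\le T}\sum_i\mathbb E|I_t^i|=O(T)$. Some $T'\in[T-\sqrt T,T]$ therefore has $\mathbb E|x_{T'}|=O(\sqrt T)$. Also $P_{T'}\ge P_T-O(\sqrt T)$. Applying (4) at $T'$ proves the claim. $\square$

**Proof of Theorem 1(i) and Lemma 2.** Consider policies along a sequence $L\to\infty$ whose losses converge to a finite number $v$. We construct a quota plan with $C_0(W)\le v$, which proves Lemma 2. If the policies are reduced and $B/L\to0$, we show that $C(W)\le v$. This proves Theorem 1(i), since its failure would give such a sequence with $v\le\Lambda-\delta$.

*Step 1: a stationary limit.* By Lemma 1, choose $T\ge L^2$ with $T^{-1}\sum_{t\le T}\mathbb E\ell_t\le v+o(1)$. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of everything else. Put $\xi_t^i=(\epsilon_t^i,\lambda_t^i,u_t^i)$. For each port consider the array

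$$\big(\xi_{\tau+s}^i,\ \xi_{\tau+s-L}^j,\ I_{\tau+s}^i\big)_{s\in\mathbb Z},$$

with entries at times below 1 set to zero.

For fixed $s$, shifting $\tau$ by $s$ or $s-L$ changes its law by $o(1)$ in total variation. The inventories are tight because $\ell_t\ge G_i(I_t^i)$. The empties are tight at a port with $c_i>0$, and then at the other port by (1). Along a subsequence, both arrays therefore converge in law to stationary limits.

Write the limit for port $i$ as $(\xi_s,\xi_s',I_s)$, where primes mark the incoming stream. It has four properties.

(a) $I_s-I_{s-1}=z_s'-z_s$, and $\xi'$ has the law of the unprimed sequence of port $j$.

(b) The sum over both ports of $\mathbb E[\psi_i(\lambda_0)+c_iu_0+G_i(I_0)]$ is at most $v$.

(c) $(\epsilon_r)_{r>s}$ is independent of $((\xi_r)_{r\le s},\lambda_{s+1})$.

(d) The sequence $\epsilon$ is independent of the sequence $\xi'$.

Property (a) follows from (1) and the remark on shifts, and (b) is Fatou's lemma. Together they show that all entries are integrable. Properties (c) and (d) hold by nonanticipativity on each fixed window when $L$ is large, conditionally on any $\tau$ away from the boundary. The law of the noise does not depend on $\tau$, so they pass to the limit.

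*Step 2: the effect of small memory.* If the policies are reduced and $B/L\to0$, we claim a fifth property.

(e) The sequence $\epsilon'$ is independent of the sequence $\xi$.

Fix $k$, and let

$$V_t=(\epsilon_{t-L+1}^j,\dots,\epsilon_{t-L+k}^j),\qquad Q_t=(\xi_{t+1}^i,\dots,\xi_{t+k}^i).$$

Let $r\ge L$ and $r\le t\le r+L-k$. Then $V_t$ involves only periods up to $r$, while $Q_t$ is a function of $m_r$, $\omega$ and the noise after $r$. Hence $\mathrm{MI}(V_t;Q_t)\le\mathrm{MI}(V_t;m_r\mid\omega)$. Within a residue class of $t$ modulo $k$, the $V_t$ are independent. The chain rule gives

$$\sum_{t=r}^{r+L-k}\mathrm{MI}(V_t;Q_t)\le kB.$$

Cover all but $O(L)$ of the $T$ periods by disjoint intervals of this form. The law of $V_t$ does not depend on $t$. By Pinsker's and Jensen's inequalities, $(V_\tau,Q_\tau)$ is within total variation

$$\sqrt{\frac{kB}{2(L-k+1)}}+O(L/T)$$

of an independent pair. This tends to zero. Since $k$ is arbitrary and the limit is stationary, (e) follows.

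*Step 3: the quota plan.* By (a) and stationarity, $q=\mathbb Ez_0=\mathbb Ez_0'$ is the same for both ports. Define

$$\tilde\lambda_s^i=\mathbb E[\lambda_s\mid\epsilon],\qquad\tilde u_s^i=\mathbb E[u_s\mid\epsilon],\qquad W_s^i=-\mathbb E[I_s\mid\epsilon].$$

By (c), $\tilde\lambda_s^i$ depends only on noise before $s$, and $\tilde u_s^i$ only on noise up to $s$. By (a) and (d),

$$W_s^i-W_{s-1}^i=\tilde\lambda_s^i+\epsilon_s+\tilde u_s^i-q.$$

Thus $W_s^i-n^{-1}\sum_{r=1}^nW_{s-r}^i$ depends only on noise up to $s$. By the ergodic theorem it converges to $W_s^i-\mathbb EW_0^i$, so $W_s^i$ has the same property. We have obtained a quota plan. Jensen's inequality and (b) give $C_0(W)\le v$.

*Step 4: the incoming fluctuation.* Suppose (e) holds, and let $J_s=\mathbb E[I_s\mid\epsilon,\epsilon']$. By (e) and (d), respectively,

$$\mathbb E[z_s\mid\epsilon,\epsilon']=\mathbb E[z_s\mid\epsilon],\qquad\mathbb E[z_s'\mid\epsilon,\epsilon']=\mathbb E[z_s'\mid\epsilon'].$$

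By (a), the variable $J_s-W_s^j(\epsilon')+W_s^i(\epsilon)$ therefore does not change with $s$. It is a shift-invariant function of an i.i.d. sequence, so it is a constant $a_i$. Jensen's inequality gives

$$\mathbb EG_i(I_0)\ge\mathbb EG_i(a_i+W_0^j-W_0^i)\ge\Gamma_i(W_0^j-W_0^i).$$

Together with (b), this yields $C(W)\le v$. $\square$

**Proof of Theorem 1(ii).** Take a plan with $C(W)\le\Lambda+\delta/2$. For $\eta>0$, write $\hat x=\eta\lfloor x/\eta\rfloor$. Each port stores only its rounded excess, initially drawn from the law of $\hat W_0^i$. The ports use independent parts of the seed. In each period, a port acts as follows.

1. It draws $(W_-,\lambda)$ from the plan's conditional law of $(W_{t-1},\lambda_t)$ given the stored value of $\hat W_{t-1}$, and posts $\lambda$.
2. It observes $\epsilon$ and draws $u$ from the plan's conditional law of $u_t$ given $(W_{t-1},\lambda_t,\epsilon_t)=(W_-,\lambda,\epsilon)$.
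3. It computes $W_+=W_-+\lambda+\epsilon+u-q$ and stores $\hat W_+$.
4. It ships $u+\eta+(\hat W_+-W_+)-(\hat W_--W_-)\ge0$ empties.

By induction, $(W_-,\lambda,\epsilon,u,W_+)$ has the plan's one-period law in every period. The load is $q+\eta+\hat W_+-\hat W_-$, and expected empties increase by $\eta$. The two ports remain independent. By Lemma A.1, the loss is at most $C(W)+2(c+g)\eta$, which is at most $\Lambda+\delta$ for small $\eta$.

The state is a pair of integers whose law is fixed and has finite mean. Its entropy is therefore finite and does not depend on $L$. $\square$

**Proof of Theorem 2.** Call a plan *free* if the constraint $\lambda_t^i\in\mathcal A_i$ is dropped, with the quadratic $\psi_i$ extended to $\mathbb R$. Let $\Lambda_\infty\le\Lambda$ be the infimum of $C$ over free plans. Up to a common translation of $q$ and the expected demands, the free problem depends only on the data listed in the theorem.

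*Step 1: the free problem has a minimizer.* Take a minimizing sequence, normalized so that $\mathbb EW_0^i=0$. Then

$$C(W)\ge\Gamma_i(-W_0^i)\ge\tfrac12\min\{h_i,b_i\}\,\mathbb E|W_0^i|,$$

so the $W_0^i$ are bounded in $L^1$. The $\lambda_0^i$ are bounded in $L^2$. At a port with $c_i>0$, $\mathbb Eu_0^i$ is bounded. Since $q=\mathbb E[\lambda_0^i+u_0^i]$ at both ports, $q$ and $\mathbb Eu_0^j$ are bounded too. The minimizing offsets $a_i$ in $C$ are bounded because $G_i(a_i)\le C(W)$ by Jensen's inequality.

Pass to a subsequence along which $q,a_1,a_2$ converge, and apply Komlós's theorem successively to the six variables $W_0^i,\lambda_0^i,u_0^i$. The Cesàro means of the plans converge almost surely to a free plan. By convexity and Fatou's lemma, its cost is $\Lambda_\infty$. Denote it by $W$ in Steps 2 and 3.

*Step 2: $C_0(W)<C(W)$.* Suppose not. Then $\Gamma_i(W_0^j-W_0^i)=\Gamma_i(-W_0^i)$ for both ports. Let $\mathcal J_i$ be the set of minimizers of $a\mapsto\mathbb EG_i(a-W_0^i)$. It is the compact interval of $b_i/(b_i+h_i)$-quantiles of $W_0^i$. Thus $W_0^i$ has no mass in the interior of $\mathcal J_i$. It has positive mass at or below the left endpoint, and at or above the right endpoint.

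By independence, the assumed equality forces a translate of $W_0^j$ to lie in $\mathcal J_i$ almost surely. If $s_i$ is the diameter of the support of $W_0^i$, then

$$s_j\le|\mathcal J_i|\le s_i\quad\text{for both }i.$$

All these numbers are therefore equal, and $W_0^i$ takes values only at the endpoints of $\mathcal J_i$. In (2), $\epsilon_t^i$ is atomless and independent of $W_{t-1}^i+\lambda_t^i$. It follows that $u_t^i>0$ almost surely at both ports.

For $\eta>0$, put $e_t^i=(\eta-u_t^i)^+$. Then

$$\big(W_t^i+e_t^i,\ \ \lambda_t^i-e_{t-1}^i,\ \ u_t^i-\eta+e_t^i\big)$$

is a free plan with quota $q-\eta$. Since $\|e_0^i\|_2\le\eta\,\mathbb P(u_0^i<\eta)^{1/2}=o(\eta)$, its cost is $C(W)-2c\eta+o(\eta)$. This contradicts minimality.

*Step 3: a bounded plan.* Let $\phi$ clip its argument to $[-n,n]$. At each port, put $Y_t=W_{t-1}+\lambda_t-q$ and define

$$U_t=\max\{\phi(W_t),\phi(Y_t)+\epsilon_t\},\qquad\lambda_t^U=q+\phi(Y_t)-U_{t-1},\qquad u_t^U=U_t-\phi(Y_t)-\epsilon_t.$$

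This is a bounded free plan. Since $W_t\ge Y_t-\sigma$, we have $0\le U_t-\phi(W_t)\le2\sigma$. Since $\phi$ is 1-Lipschitz,

$$|\lambda_t^U-q|\le|\lambda_t-q|+2\sigma,\qquad u_t^U\le u_t+2\sigma.$$

As $n\to\infty$, this plan converges pointwise to $W$, and dominated convergence gives $C_0(U)\to C_0(W)$. By Step 2, we can fix $n$ so that $C_0(U)=\Lambda_\infty-2\Delta$ with $\Delta>0$.

Center each $U^i$, and let $K$ bound both $|U_t^i|$ and $|\lambda_t^{U,i}-\bar\lambda_i|$. Choose $M$ with $2gK/\sqrt M\le\Delta$, and set $w=(M+2)K$.

*Step 4: improving any quota plan.* Assume $\mathcal A_i\supseteq[\bar\lambda_i-w,\bar\lambda_i+w]$, and now let $W$ be any quota plan for these ranges. Take $S$ and $Z$ from Lemma A.2. For $\gamma\in(0,1)$, set

$$D=(1-\gamma)W+\gamma(U+S),\qquad\lambda=\lambda^\circ+\gamma Z,\qquad u=(1-\gamma)u^W+\gamma u^U,$$

where $\lambda^\circ=(1-\gamma)\lambda^W+\gamma\lambda^U$. These decisions are nonanticipative. They are feasible because $\lambda_t^{U,i}+Z_t^i\in\mathcal A_i$. Lemma A.1 applies, with the corresponding mixture of the two quotas.

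For any fixed square-integrable function of the noise, its conditional expectation given the noise up to $t-L$ converges in $L^2$ to its mean as $L\to\infty$. This follows from reverse martingale convergence and Kolmogorov's zero-one law. We use it twice.

First, $\mathbb E[(\lambda_t^{\circ,i}-\bar\lambda_i)Z_t^i]\to0$. Expanding the square and using convexity gives

$$\mathbb E\psi_i(\lambda_t^i)\le(1-\gamma)\mathbb E\psi_i(\lambda_t^{W,i})+\gamma\,\mathbb E\psi_i(\lambda_t^{U,i})+\gamma^2\kappa_iw^2+o(1).$$

Second, the covariances between distinct summands of $\bar U_t^i$ tend to zero, so $\mathbb E|\bar U_t^i|\le K/\sqrt M+o(1)$. The processes $W^1$ and $W^2$ are independent and stationary. By (3) and convexity,

$$\Gamma_i(D_0^j-D_L^i)\le(1-\gamma)\Gamma_i(W_0^j-W_0^i)+\gamma\,\Gamma_i(-U_0^i)+\frac{\gamma gK}{\sqrt M}+o(1).$$

Sum over the ports, let $L\to\infty$, and then take the infimum over $W$. Since $C_0(U)+\Delta\le\Lambda-\Delta$, we obtain

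$$\limsup_{L\to\infty}\mathrm{OPT}_L\le\Lambda-\gamma\Delta+\gamma^2(\kappa_1+\kappa_2)w^2.$$

For small $\gamma$, the right side equals $\Lambda-3\delta$ with $\delta>0$. For large $L$ we then have $\mathrm{OPT}_L+\delta<\Lambda-\delta$, so the last claim follows from Theorem 1(i). $\square$

**Proof of Theorem 3.** We may assume that the loss is at most $\sum_i\Gamma_i(\epsilon_0^j-\epsilon_0^i)\le4g\sigma$. By Lemma 1, take $T\to\infty$ with $T^{-1}\sum_{t\le T}\mathbb E\ell_t\le\mathrm{Loss}+o(1)$. Since $\ell_t\ge0$, we may round $T$ down to a multiple of $L$.

*Step 1: removing the empties.* For $t>L$, let $A_t^i=I_{t-1}^i+\lambda_{t-L}^j-\lambda_t^i$. Then

$$I_t^i=A_t^i+\epsilon_{t-L}^j-\epsilon_t^i+u_{t-L}^j-u_t^i.$$

The slopes of $G_i$ give

$$G_i(I_t^i)+h_iu_t^i+b_iu_{t-L}^j\ge G_i(A_t^i+\epsilon_{t-L}^j-\epsilon_t^i).$$

Because $c_i\ge h_i+b_j$, it follows that

$$\sum_{t\le T}\mathbb E\ell_t\ge\sum_i\sum_{t=L+1}^T\mathbb EG_i(A_t^i+\epsilon_{t-L}^j-\epsilon_t^i). \tag{5}$$

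*Step 2: information about the arriving shock.* Fix $i$. For $r\in\{L,2L,\dots,T-L\}$, put $\mu_r=(m_r,\lfloor LI_r^i\rfloor)$. We have $\sum_{t\le T}\mathbb E|I_t^i|=O(T)$, so the average of $\mathbb E|I_r^i|$ over these $r$ is $O(L)$. By the entropy bound and concavity, the average of $H(\mu_r)$ is at most $B+O(\log(2L))$.

Let $r<t\le r+L$. By (1), $A_t^i-I_r^i$ is determined by $m_r$, $\mathcal F_{t-L-1}$ and the noise in periods $r+1,\dots,t-1$. Define

$$\hat A_t=A_t^i-I_r^i+\lfloor LI_r^i\rfloor/L,$$

so that $|\hat A_t-A_t^i|\le1/L$. The noise after $r$ is independent of $\mathcal F_r$, and $\boldsymbol\epsilon_{t-L}$ is independent of $\mathcal F_{t-L-1}$. Hence

$$\iota_t:=\mathrm{MI}(\epsilon_{t-L}^j;\hat A_t)\le\mathrm{MI}(\boldsymbol\epsilon_{t-L};\mu_r\mid\mathcal F_{t-L-1}).$$

The chain rule gives $\sum_{t=r+1}^{r+L}\iota_t\le H(\mu_r)$. The average of $\iota_t$ is therefore $O((B+\log(2L))/L)$.

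*Step 3: the newsvendor bound.* Clipping $\hat A_t$ to $[-2\sigma,2\sigma]$ cannot increase $G_i(\hat A_t+\epsilon_{t-L}^j-\epsilon_t^i)$. After clipping, this cost lies in $[0,4g\sigma]$. Also, $\epsilon_t^i$ is independent of $(\hat A_t,\epsilon_{t-L}^j)$. Pinsker's inequality gives

$$\mathbb EG_i(A_t^i+\epsilon_{t-L}^j-\epsilon_t^i)\ge\Gamma_i(\epsilon_0^j-\epsilon_0^i)-4g\sigma\sqrt{\iota_t/2}-g/L.$$

Substitute this in (5), use concavity of the square root, and let $T\to\infty$. $\square$

**Proof of Theorem 4.** Write $G$ and $\Gamma$ for the common cost function and functional.

*Part (i).* Since $G(x)\le\theta G(-x)$, subadditivity gives

$$\Gamma(W_0^j-W_0^i)\le\Gamma(W_0^j)+\Gamma(-W_0^i)\le\theta\,\Gamma(-W_0^j)+\Gamma(-W_0^i).$$

Thus $C(W)\le(1+\theta)C_0(W)$ for every plan. Now apply Lemma 2.

*Part (ii).* Assume $b\ge h$. If $h>b$, reverse the signs of $p-\chi_t^i$ below and exchange the roles of $h$ and $b$ in the estimates.

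*The instance.* Let $0<p\le h/(h+b)$, $0<\eta<1/2$, $\kappa>0$ and an integer $M\ge1$ be chosen below. At both ports take

$$c=h+b,\qquad R(\lambda)=\kappa\lambda(2\bar\lambda-\lambda),\qquad\mathcal A=[\bar\lambda-M-2,\ \bar\lambda+M+2],$$

$$\epsilon_t^i=p-\chi_t^i+\zeta_t^i.$$

Here $\chi_t^i$ is Bernoulli with mean $p$, and $\zeta_t^i$ is independent and uniform on $[-\eta,\eta]$. Then $\pi_i=0$, $c_i=c$ and $\bar\Pi=2\kappa\bar\lambda^2$.

*Policies with small memory.* The difference $\chi_0^i-\chi_0^j$ equals each of $1$ and $-1$ with probability $p(1-p)\le h/(h+b)$. Its optimal offset is therefore zero, and

$$\Gamma(\epsilon_0^j-\epsilon_0^i)\ge v_+:=(h+b)p(1-p)-2g\eta.$$

By Theorem 3, every reduced policy with records and memory at most $\rho L$ has loss at least $2v_+-K_0\sqrt\rho-o(1)$.

*A policy that relays.* The sequences

$$U_t^i=p-\chi_t^i,\qquad\lambda_t^{U,i}=\bar\lambda-U_{t-1}^i,\qquad u_t^i=\eta-\zeta_t^i$$

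form a quota plan with $q=\bar\lambda+\eta$ and $\Gamma(-U_0^i)\le hp$. Apply Lemma A.2 with $K=1$, and post $\lambda_t^{U,i}+Z_t^i\in\mathcal A$. The summands of $\bar U_t^i$ are independent, so $\mathbb E|\bar U_t^i|\le1/\sqrt M$. By Lemma A.1 with $D=U+S$, the loss is at most $2v_-$, where

$$v_-:=hp+c\eta+g/\sqrt M+\kappa(M+2)^2.$$

Since $\eta<1/2$, the policy can recover $\chi_t^i$ and $\zeta_t^i$ from the demand. It needs to store only the last $ML+1$ pairs $(\chi^1,\chi^2)$. It is thus a reduced policy with $4^{ML+1}$ states.

*Choice of parameters.* Choose $p$ small, then $\eta$ small and $M$ large, and finally $\kappa$ small. Since $(h+b)/h=1+\theta$, we can arrange that

$$v_+>(1+\theta-\delta)v_->v_-.$$

Define $\bar\lambda$ by $2\kappa\bar\lambda^2=v_-+v_+$. For small $\kappa$ we have $\bar\lambda\ge M+4$, so demands and prices are positive.

The relaying policy earns at least $v_+-v_->0$ per period, and $\mathrm{OPT}_L\le2v_-$. Moreover, $2v_+$ strictly exceeds both $\bar\Pi$ and $2(1+\theta-\delta)v_-$. For small $\rho$ and all large $L$, the lower bound $2v_+-K_0\sqrt\rho-o(1)$ exceeds both as well. $\square$

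*Remark.* For identical ports, linear demand and any noise law, the same construction applies to the plan $U_t^i=\epsilon_t^i$, $\lambda_t^{U,i}=\bar\lambda-\epsilon_{t-1}^i$, $u_t^i=0$. If $\mathcal A$ contains $\bar\lambda\pm(M+2)\sigma$, it gives

$$\mathrm{OPT}_L\le2\Gamma(-\epsilon_0^1)+2g\sigma/\sqrt M+2\kappa(M+2)^2\sigma^2.$$

For uniform noise on $[-\sigma,\sigma]$ and $\alpha=h/(h+b)\le1/2$, direct integration gives $\Gamma(-\epsilon_0^1)=\sigma h(1-\alpha)$ and $\Gamma(\epsilon_0^2-\epsilon_0^1)=2\sigma h(1-\frac23\sqrt{2\alpha})$. These are the values used in Section 5.2.
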